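# An Elementary Convergence Proof for Markov Chain Monte Carlo with Genetic Operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short, self-contained proof is given of the convergence theorem of Lukka and Kujala for Genetic Operator MCMC. The setting is theirs: a countably generated state space, an invariant probability distribution, and a recombination rate below one. The main step is a single inequality for the distance to equilibrium of a mixture of two kernels. Read in three norms, it transfers almost everywhere convergence, uniform ergodicity and, for reversible mutations, almost everywhere geometric ergodicity. The classical convergence theorem for irreducible aperiodic chains is a special case of the result, and it is also proved, from a telescoping sum of squares. No small sets, couplings, renewal theory, drift conditions or spectral theorem are used. The relationship with earlier proofs is discussed.

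## 1 Introduction

Genetic Operator MCMC (GO-MCMC), introduced by Lukka and Kujala [1], runs a population of copies of a Markov chain and occasionally lets them exchange parts of their states. The main theorem of [1], Theorem 3.11 there, says that the population chain inherits four properties from the single chain:

- irreducibility together with aperiodicity, and hence convergence from almost every point;
- convergence from every point, provided the acceptance probabilities are suitably chosen on a null set;
- almost everywhere geometric ergodicity, for irreducible reversible chains;
- uniform ergodicity.

The proof in [1] leaves the hard steps to general Markov chain theory. It quotes the convergence theorem for irreducible aperiodic chains and a result on uniformly ergodic mixtures from Tierney [2]. It also quotes the equivalence of geometric ergodicity with an $L^2$ spectral gap from Roberts and Rosenthal [3] and Roberts and Tweedie [4]. Behind these results lie the existence of small sets, regeneration, and geometric renewal theory (cf. [5, 6]).

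The purpose of this article is to prove the whole theorem without that theory. Two observations make this possible. First, the distance to equilibrium of a mixture satisfies a simple recursive inequality as a function of the starting point. Estimating this function directly avoids the passage from $L^2$ initial distributions to point masses. Second, the cyclic classes of a chain can be read off from the densities of its iterates, so no small set is needed to find them.

The following sections define the sampler, prove the theorem, and compare the argument with earlier ones. Only textbook measure theory is assumed, and no cited result is used in a proof.

## 2 The GO-MCMC kernel

Let $P$ be a Markov kernel with an invariant probability distribution $\pi$ on a space $E$ with a countably generated $\sigma$-algebra. A population is a point $\mathbf{x}=(x_1,\dots,x_N)\in E^N$, and its target distribution is $\Pi=\pi^{\otimes N}$. A mutation step moves the individuals independently:

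$$Q(\mathbf{x},\cdot)=P(x_1,\cdot)\otimes\cdots\otimes P(x_N,\cdot). \tag{1}$$

A crossing-over operator is a measurable map $T:E^N\to E^N$ with $T^{-1}=T$. Write $\Pi_T(A)=\Pi(T(A))$, and let $h$ be any version of the density of the absolutely continuous part of $\Pi_T$ with respect to $\Pi$. The Metropolis kernel of $T$ is

$$P_T(\mathbf{x},\cdot)=\alpha(\mathbf{x})\,\delta_{T(\mathbf{x})}+(1-\alpha(\mathbf{x}))\,\delta_{\mathbf{x}},\qquad \alpha=\min\{1,h\}. \tag{2}$$

The acceptance function $\alpha$ is thus fixed only up to a $\Pi$-null set.

Now take finitely many such operators $T_m$, with acceptance functions $\alpha_m$. Each $T_m$ operates on a set $I_m$ of individuals: it acts as an involution $t_m$ on $E^{I_m}$ and as the identity on the other coordinates. Let $c_M\ge0$ be weights on sets $M$ of indices, with $\sum_M c_M=1$. Whenever $c_M>0$, the sets $I_m$, $m\in M$, are required to be disjoint. For a recombination rate $0\le p_c<1$, the sampler is

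$$P_{GO}=p_c\sum_M c_M P_{TM}+(1-p_c)\,Q,\qquad P_{TM}=\prod_{m\in M}P_{T_m}. \tag{3}$$

## 3 Asymptotic convergence

In this section, we first check detailed balance for the recombination step. We then treat a single chain and a mixture of two kernels, and collect the results in Theorem 3.7. Propositions stated for $(E,\pi)$ apply equally to $(E^N,\Pi)$.

### 3.1 Definitions

All sets are measurable. A kernel $P$ is *invariant* if $\pi P=\pi$, and *reversible* if the measure $\pi(dx)P(x,dy)$ is symmetric. We write $\pi(f)=\int f\,d\pi$, and $\|f\|_2$ for the norm of $L^2(\pi)$. By Jensen's inequality, an invariant kernel is a contraction of $L^2(\pi)$. The reversible kernels are the invariant kernels that are self-adjoint.

The largest measure below both $\mu$ and $\nu$ is denoted by $\mu\wedge\nu$, and $\|\mu\|=|\mu|(E)$ is the total variation norm. For nonnegative measures of mass at most one, replacing one factor at a time gives

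$$\Big\|\bigotimes_i\mu_i-\bigotimes_i\nu_i\Big\|\le\sum_i\|\mu_i-\nu_i\|. \tag{4}$$

For an invariant kernel $P$, the *distance functions* are

$$d_n(x)=\|P^n(x,\cdot)-\pi\|.$$

They take values in $[0,2]$ and are nonincreasing in $n$. They are measurable, since the norm can be computed as a supremum over a countable generating algebra.

The kernel *converges* from $x$ if $d_n(x)\to0$, and it is *ergodic* if this holds for every $x$. It is *a.e. geometrically ergodic* if $d_n\le Vr^n$ for all $n$, with $0<r<1$ and $V$ finite almost everywhere. It is *uniformly ergodic* if $V$ can be taken constant.

The kernel is *irreducible* if there is a nonzero measure $\varphi$ such that $\varphi(A)>0$ implies $\sum_{n\ge1}P^n(x,A)>0$ for every $x$. A *cycle* consists of $k\ge2$ disjoint nonempty sets $C_0,\dots,C_{k-1}$ with $P(x,C_{j+1\bmod k})=1$ for $x\in C_j$. The kernel is *aperiodic* if it has no cycle. A set $C$ is *full* if $\pi(C)=1$, and *absorbing* if $P(x,C)=1$ for all $x\in C$.

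**Proposition 3.1** *Let $P$ be invariant.*

(i) *Every full set contains a full absorbing set. This set can be chosen absorbing for finitely many invariant kernels at once.*

*If $P$ is also irreducible, then:*

(ii) *Every nonempty absorbing set is full.*

(iii) *For every $x$ there is $\ell\ge1$ with $P^\ell(x,\cdot)\wedge\pi\ne0$.*

(iv) *If $P$ converges a.e., it is aperiodic.*

*Proof.* (i) Starting from a full set $F_0$, put $F_{k+1}=\{x\in F_k:P(x,F_k)=1\}$. These sets are full by invariance, and their intersection is absorbing. For several kernels, apply this to their average.

(ii) A nonempty absorbing set has a $\varphi$-null complement, so any two such sets meet. Let $C$ be one. We have $P1_C\ge1_C$, and the two sides have the same integral. They therefore agree on a full absorbing set $H$. Then $H\setminus C$ is absorbing and disjoint from $C$, so it is empty.

(iii) Otherwise there is a full set $F$ with $P^\ell(x,F)=0$ for all $\ell\ge1$, and so $\varphi(F)=0$. But $F$ contains a nonempty absorbing set, so $\varphi(F^c)=0$ as well, a contradiction.

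(iv) The union of a cycle is full by (ii), so it contains a point $x$ from which $P$ converges. This is impossible, because $P^n(x,C_0)$ takes each of the values $0$ and $1$ infinitely often. □

### 3.2 Reversibility of recombination

**Proposition 3.2** *The kernel $P_T$ in* (2) *is reversible with respect to $\Pi$, and so is every $P_{TM}$ with $c_M>0$.*

*Proof.* The measure $\nu(d\mathbf{x})=\alpha(\mathbf{x})\Pi(d\mathbf{x})$ equals $\Pi\wedge\Pi_T$. Since $T$ exchanges $\Pi$ and $\Pi_T$, it preserves $\nu$. Hence

$$\int_A P_T(\mathbf{x},B)\,\Pi(d\mathbf{x})=\nu(A\cap T(B))+(\Pi-\nu)(A\cap B)$$

is symmetric in $A$ and $B$.

Because $\Pi$ is a product measure, $\alpha_m$ agrees a.e. with the acceptance function of $t_m$ on $E^{I_m}$. With these versions, $P_{TM}$ is a tensor product of reversible kernels on disjoint blocks of coordinates, with the identity on the unused block. It is therefore reversible. Other versions of the $\alpha_m$ give the same operators on $L^2(\Pi)$, and hence the same self-adjoint product. □

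### 3.3 Convergence of a single chain

**Proposition 3.3** *Let $P$ be invariant, irreducible and aperiodic. If $\mu$ is a measure with $0\le\mu\le\pi$, then $\|\mu P^n-\mu(E)\pi\|\to0$.*

*Proof.* Since $\mu P^n\le\pi$, this measure has a density $g_n:E\to[0,1]$. We have $\pi(g_n\,Pg_{n+1})=(\mu P^{n+1})(g_{n+1})=\pi(g_{n+1}^2)$, and so

$$\iint\big(g_{n+1}(y)-g_n(x)\big)^2\,\pi(dx)P(x,dy)=\pi(g_n^2)-\pi(g_{n+1}^2). \tag{5}$$

The right side has a finite sum over $n$, so the integrand tends to zero almost everywhere. By Proposition 3.1(i), there is a full absorbing set $H$ such that for every $x\in H$,

$$g_{n+1}(y)-g_n(x)\to0\quad\text{for }P(x,\cdot)\text{-almost all }y. \tag{6}$$

Fix $z\in H$, put $a_n=g_n(z)$, and define

$$C_j=\{x\in H:\ g_{n+j}(x)-a_n\to0\text{ as }n\to\infty\},\qquad j\ge0. \tag{7}$$

Then $z\in C_0$, and (6) gives $P(x,C_{j+1})=1$ for $x\in C_j$. Thus every $C_j$ is nonempty, and their union is absorbing, hence full. Invariance gives $\pi(C_{j+1})\ge\pi(C_j)$. A nondecreasing infinite sequence cannot have sum one, so the sets $C_j$ are not pairwise disjoint.

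Let $k\ge1$ be the least integer for which some $C_i$ meets $C_{i+k}$. At a common point $x$, both $g_{n+i+k}(x)-a_{n+k}$ and $g_{n+i+k}(x)-a_n$ tend to zero. Hence $a_{n+k}-a_n\to0$, which by (7) gives $C_k=C_0$. The sets $C_0,\dots,C_{k-1}$ are disjoint by the choice of $k$, so aperiodicity forces $k=1$.

Now $C_0$ is absorbing, hence full, and bounded convergence gives $\pi(|g_n-a_n|)\to0$. Since $\pi(g_n)=\mu(E)$, it follows that $a_n\to\mu(E)$ and $\pi(|g_n-\mu(E)|)\to0$. □

**Proposition 3.4** *An invariant, irreducible and aperiodic kernel $P$ converges a.e.*

*Proof.* Let $d=\lim_n d_n$. Suppose $P^\ell(x,\cdot)=\mu+\nu$ with $0\le\mu\le\pi$ and $\nu\ge0$. Then $d_{\ell+n}(x)\le\|\mu P^n-\mu(E)\pi\|+\nu(d_n)$, so the previous proposition yields

$$d(x)\le\nu(d). \tag{8}$$

The choice $\ell=1$, $\mu=0$ shows that $d\le Pd$. Consequently

$$\iint\big(d(y)-d(x)\big)^2\,\pi(dx)P(x,dy)=2\pi\big(d\,(d-Pd)\big)\le0.$$

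So for all $x$ in some full absorbing set, $d(y)=d(x)$ for $P(x,\cdot)$-almost all $y$. By induction, the same holds with any $P^\ell$ in place of $P$.

For such an $x$, use Proposition 3.1(iii) to take $\mu=P^\ell(x,\cdot)\wedge\pi\ne0$. Then (8) reads $d(x)\le(1-\mu(E))\,d(x)$, and so $d(x)=0$. □

### 3.4 Mixtures and rates of convergence

In the next two propositions, $Q$ is any invariant kernel and $e_n(x)=\|Q^n(x,\cdot)-\pi\|$.

**Proposition 3.5** *Suppose $Q$ is reversible and $e_n\le Vr^n$ for all $n$, with $0<r<1$ and $V$ finite a.e. Then $\|Q^\ell f-\pi(f)\|_2\le r^\ell\|f\|_2$ for all $f\in L^2(\pi)$ and $\ell\ge1$.*

*Proof.* We may take $V=\sup_n r^{-n}e_n$, which is measurable. First let $f$ be bounded and zero outside some set $\{V\le k\}$, with $\pi(f)=0$ and $\|f\|_2=1$. Reversibility gives $\|Q^nf\|_2^2=\pi(f\,Q^{2n}f)$. This is at most $k\|f\|_\infty^2r^{2n}$ by hypothesis, and at most $\|Q^{2n}f\|_2$ by Cauchy–Schwarz. Iterating the second bound and then using the first, we get

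$$\|Qf\|_2^{\,n}\le\|Q^nf\|_2\le\sqrt{k}\,\|f\|_\infty\,r^n,\qquad n=1,2,4,8,\dots$$

Hence $\|Qf\|_2\le r$.

Any $f\in L^2(\pi)$ of mean zero is the $L^2$ limit of the functions $(f-b_k)1_{A_k}$, where $A_k=\{V+|f|\le k\}$ and $b_k$ is the average of $f$ over $A_k$. These are multiples of functions of the kind just treated. So $\|Qf\|_2\le r\|f\|_2$ whenever $\pi(f)=0$. For general $f$, apply this $\ell$ times, starting from $f-\pi(f)$. □

The next proposition is the main step.

**Proposition 3.6** *Let $S$ and $Q$ be invariant, and let $K=pS+(1-p)Q$ with $0\le p<1$.*

(i) *If $Q$ converges a.e., so does $K$.*

(ii) *If $Q$ is uniformly ergodic, so is $K$.*

(iii) *If $Q$ is reversible and a.e. geometrically ergodic, then $K$ is a.e. geometrically ergodic.*

*Proof.* Let $d_n$ be the distance functions of $K$. Fix $\ell\ge1$ and put $\varepsilon=(1-p)^\ell>0$. Expanding the power gives $K^\ell=(1-\varepsilon)W+\varepsilon Q^\ell$ for some invariant kernel $W$. In the identity

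$$K^{\ell+n}(x,\cdot)-\pi=\int K^\ell(x,dy)\,\big(K^n(y,\cdot)-\pi\big),$$

we may subtract $\varepsilon\pi(dy)$ from $K^\ell(x,dy)$, because $\pi K^n=\pi$. Taking norms then gives

$$d_{\ell+n}(x)\le(1-\varepsilon)\,Wd_n(x)+\varepsilon\int d_n(y)\,\big|Q^\ell(x,\cdot)-\pi\big|(dy).$$

For any constant $t\ge0$, we have $d_n\le t+u$ with $u=\max\{d_n-t,0\}$. Therefore

$$d_{\ell+n}\le(1-\varepsilon)\,Wd_n+\varepsilon\,\big(t\,e_\ell+Q^\ell u+\pi(u)\big). \tag{9}$$

The three claims follow by taking the $L^1$, supremum and $L^2$ norms of (9).

(i) Take $t=2$, so that $u=0$. Integrating (9) and letting $n\to\infty$ shows that $L=\lim_n\pi(d_n)$ satisfies $L\le(1-\varepsilon)L+2\varepsilon\pi(e_\ell)$. Thus $L\le2\pi(e_\ell)$ for every $\ell$, and $L=0$ by bounded convergence. As $d_n$ is nonincreasing, it tends to zero a.e.

(ii) Choose $\ell$ with $\sup e_\ell\le1/2$, and take $t=\sup d_n$. Again $u=0$, and (9) gives $\sup d_{\ell+n}\le(1-\varepsilon/2)\sup d_n$. Hence $d_n\le2(1-\varepsilon/2)^{\lfloor n/\ell\rfloor}$.

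(iii) Let $r$ be as in Proposition 3.5. By bounded convergence, we can choose $\ell$ with $\|e_\ell\|_2+r^\ell\le1/4$. Take $t=\|d_n\|_2$. From $u\le d_n$ and $4tu\le d_n^2$ we get $\|u\|_2\le t$ and $\pi(u)\le t/4$. Proposition 3.5 gives

$$\|Q^\ell u+\pi(u)\|_2\le\|Q^\ell u-\pi(u)\|_2+2\pi(u)\le(r^\ell+1/2)\,t.$$

Since $\|Wd_n\|_2\le t$, inequality (9) yields

$$\|d_{\ell+n}\|_2\le(1-\varepsilon/4)\,\|d_n\|_2. \tag{10}$$

Choose $s$ with $(1-\varepsilon/4)^{1/\ell}<s<1$. By (10), the function $V'=\sum_n s^{-n}d_n$ belongs to $L^2(\pi)$. It is therefore finite a.e., and $d_n\le V's^n$ everywhere. □

We can now prove the theorem of Lukka and Kujala.

**Theorem 3.7** *Let $P$, $\pi$ and $P_{GO}$ be as in Section 2, with $0\le p_c<1$.*

1. *For irreducible and aperiodic $P$, the kernel $P_{GO}$ is irreducible and aperiodic, and it converges $\Pi$-a.e.*
2. *For ergodic $P$, the kernel $P_{GO}$ converges $\Pi$-a.e. It becomes ergodic when the acceptance functions are set to zero on a suitable $\Pi$-null set.*
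3. *For irreducible, reversible and $\pi$-a.e. geometrically ergodic $P$, the kernel $P_{GO}$ is irreducible, reversible and $\Pi$-a.e. geometrically ergodic.*
4. *For uniformly ergodic $P$, the kernel $P_{GO}$ is uniformly ergodic.*

*Proof.* Let $Q$ be the mutation kernel (1), which leaves $\Pi$ invariant. By (4),

$$\|Q^n(\mathbf{x},\cdot)-\Pi\|\le\sum_i\|P^n(x_i,\cdot)-\pi\|.$$

So a.e. convergence, ergodicity, a.e. geometric ergodicity and uniform ergodicity all pass from $P$ to $Q$. The kernel $S=\sum_Mc_MP_{TM}$ is reversible by Proposition 3.2, so Proposition 3.6 applies to $P_{GO}=p_cS+(1-p_c)Q$.

*Statement 1.* Convergence a.e. follows from Propositions 3.4 and 3.6(i). Given any $\mathbf{x}$, use Proposition 3.1(iii) to choose $\mu_i=P^{\ell_i}(x_i,\cdot)\wedge\pi\ne0$ for each $i$. For $n\ge\max_i\ell_i$,

$$(1-p_c)^{-n}P_{GO}^n(\mathbf{x},\cdot)\ge Q^n(\mathbf{x},\cdot)\ge\bigotimes_i\mu_iP^{n-\ell_i}.$$

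By Proposition 3.3 and (4), the right side converges in norm to a positive multiple of $\Pi$. Thus $P_{GO}$ is irreducible with $\varphi=\Pi$. It is aperiodic by Proposition 3.1(iv).

*Statement 2.* Convergence a.e. follows from Proposition 3.6(i). By Proposition 3.1(i), the set of convergence contains a full set $H$ that is absorbing for $Q$ and for every $P_{T_m}$. Replace each $\alpha_m$ by $\alpha_m1_H$, and call the resulting sampler $K$. A chain started in $H$ is unaffected, so $K$ converges from every point of $H$.

Outside $H$, all crossings are rejected. Hence, if a bounded function $f$ vanishes on $H$, then $Kf=p_cf+(1-p_c)Qf$, and $Kf$ also vanishes on $H$. Iterating from $f=1_{H^c}$ gives

$$K^k(\mathbf{x},H^c)=\sum_{j=0}^k\binom kj(1-p_c)^jp_c^{\,k-j}\,Q^j(\mathbf{x},H^c).$$

This tends to zero for every $\mathbf{x}$, since $Q^j(\mathbf{x},H^c)\to0$ and the binomial weight of each fixed $j$ tends to zero. Conditioning on the state at time $k$ and using bounded convergence on $H$, we get

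$$\limsup_n\|K^{k+n}(\mathbf{x},\cdot)-\Pi\|\le2K^k(\mathbf{x},H^c).$$

The left side does not depend on $k$, so it is zero.

*Statement 3.* The kernel $P$ is aperiodic by Proposition 3.1(iv), so $P_{GO}$ is irreducible by statement 1. The tensor product $Q$ is reversible, and hence so is $P_{GO}$. Geometric ergodicity follows from Proposition 3.6(iii).

*Statement 4.* Apply Proposition 3.6(ii). □

## 4 Relationship with other convergence proofs

The largest difference from earlier proofs is in statement 3. Lukka and Kujala [1] obtain a spectral gap for $Q$, transfer it to the mixture by the triangle inequality, and return to total variation by citing [3, 4]. Related results on mixtures appear in Longla and Peligrad [7].

The return to total variation is the difficult step. In Bradley's exposition [8, Remarks 4.4 and 4.5], it consists of finding a small set and applying the theorem of Nummelin and Tweedie [6], and both ingredients are quoted. The account of Gallegos-Herrada, Ledvinka and Rosenthal [9] likewise takes small sets and results from [5] as given. Here the step is replaced by the few lines from (9) to (10). They use both the gap and the pointwise convergence of $Q$, and the same inequality also handles the other two kinds of convergence.

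Statement 1 with $N=1$ and $p_c=0$ is the classical convergence theorem, so a self-contained proof must include that theorem. The usual proofs construct a small set and then use regeneration or coupling [5, 10]. Scheutzow and Schindler [11] also pass through a small set for this implication.

There are direct arguments under other hypotheses. Asmussen and Glynn [12] prove Harris recurrence for irreducible chains with a transition density and a stationary distribution. Forré [13] proves convergence without small sets, assuming that $P^n(x,\cdot)$ and $\pi$ become mutually absolutely continuous in the limit. His plan of treating measures dominated by $\pi$ first, and the remaining mass afterwards, is also that of Section 3.3. In the present proof, the sets (7) let this plan start from irreducibility and aperiodicity alone.

Several ingredients are borrowed:

- Proposition 3.1 is standard (cf. [5]).
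- Proposition 3.2 is in [1], and its first half is the deterministic case of Tierney's detailed balance argument [14].
- Identity (5) expresses the orthogonality of the increments of a reverse martingale. The link between tail behaviour and cyclic classes goes back to Blackwell and Freedman [15] and Jamison and Orey [16].
- Proposition 3.5 is a known implication [3, 4], and the elementary approach along the times $1,2,4,\dots$ is also known (cf. [8]).
- Isolating $\ell$ consecutive uses of $Q$ is the Doeblin-type device behind the mixture result in [2].
- Truncation at a level $t$ is familiar from the study of uniformly integrable operators (cf. Wu [17]).
- Switching off recombination on a null set is the idea of [1].

To our knowledge, the new elements are inequality (9), with its use in three norms, and the explicit construction (7) of the cycle.

## 5 Conclusions

All four statements of the GO-MCMC convergence theorem have been proved under their original hypotheses, using only basic measure theory. The transfer of convergence to the mixture rests on one inequality, and the convergence of the single chain on one telescoping identity.

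Proposition 3.6 asks nothing of the added kernel $S$ except invariance. It therefore also covers recombination schemes that are not reversible, such as several overlapping crossings applied in a fixed order. Its bounds show that convergence survives recombination; they do not measure the speedup that recombination may bring.

## References

[1] T. J. Lukka and J. V. Kujala. Using genetic operators to speed up Markov chain Monte Carlo integration. *Monte Carlo Methods and Applications*, 8, 2002.

[2] L. Tierney. Markov chains for exploring posterior distributions. *The Annals of Statistics*, 22:1701–1762, 1994.

[3] G. O. Roberts and J. S. Rosenthal. Geometric ergodicity and hybrid Markov chains. *Electronic Communications in Probability*, 2:13–25, 1997.

[4] G. O. Roberts and R. L. Tweedie. Geometric $L^2$ and $L^1$ convergence are equivalent for reversible Markov chains. *Journal of Applied Probability*, 38A:37–41, 2001.

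[5] S. P. Meyn and R. L. Tweedie. *Markov Chains and Stochastic Stability*. Springer, London, 1993.

[6] E. Nummelin and R. L. Tweedie. Geometric ergodicity and $R$-positivity for general Markov chains. *The Annals of Probability*, 6:404–420, 1978.

[7] M. Longla and M. Peligrad. Some aspects of modeling dependence in copula-based Markov chains. arXiv:1107.1794, 2011.

[8] R. C. Bradley. An exposition of some basic features of strictly stationary, reversible Markov chains. arXiv:1910.01495, 2019.

[9] M. A. Gallegos-Herrada, D. Ledvinka, and J. S. Rosenthal. Equivalences of geometric ergodicity of Markov chains. arXiv:2203.04395, 2022.

[10] G. O. Roberts and J. S. Rosenthal. General state space Markov chains and MCMC algorithms. *Probability Surveys*, 1:20–71, 2004.

[11] M. Scheutzow and D. Schindler. Convergence of Markov chain transition probabilities. arXiv:2004.10235, 2020.

[12] S. Asmussen and P. W. Glynn. A new proof of convergence of MCMC via the ergodic theorem. *Statistics and Probability Letters*, 81:1482–1485, 2011.

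[13] P. Forré. A direct route to Markov chain convergence via asymptotic equivalence with the target. arXiv:2608.03353, 2026.

[14] L. Tierney. A note on Metropolis–Hastings kernels for general state spaces. *The Annals of Applied Probability*, 8:1–9, 1998.

[15] D. Blackwell and D. Freedman. The tail $\sigma$-field of a Markov chain and a theorem of Orey. *The Annals of Mathematical Statistics*, 35:1291–1295, 1964.

[16] B. Jamison and S. Orey. Markov chains recurrent in the sense of Harris. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 8:41–48, 1967.

[17] L. Wu. Uniformly integrable operators and large deviations for Markov processes. *Journal of Functional Analysis*, 172:301–376, 2000.
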